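# A Tight Analysis of Metric Hypothesis Transfer Learning with Tuned Regularization and Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We study metric learning with a regularizer biased toward a source metric. For convex $k$-lipschitz losses, Perrot & Habrard (2015) showed that the expected risk of the learned metric exceeds that of the source by at most $8k^2/(\lambda n)$. Their proof needs the source and the regularization weight $\lambda$ to be fixed in advance, whereas in practice both are fitted to the training set. We prove a high probability oracle inequality that holds simultaneously for all $\lambda\in(0,\infty)$ and all sources in a $q$-dimensional family, and we give a matching lower bound. For a single source the remainder has order $k^2\ln(n/\delta)/(\lambda n)$. The whole unbounded regularization path thus costs only a term $\ln n$, which is already unavoidable for $\lambda\in[1/2,3/2]$. As an application, we show that with an unsquared regularizer the $\mathcal O(1/n)$ remainder of the on average bound becomes exponentially small.

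## 1. Introduction

Supervised metric learning fits a distance $\sqrt{(\mathbf x-\mathbf x')^T\mathbf M(\mathbf x-\mathbf x')}$ to labelled examples. When these are scarce, it helps to keep $\mathbf M$ close to a source matrix $\mathbf M_S$, such as the identity or a metric learned on a related task. Perrot & Habrard (2015) named this setting *metric hypothesis transfer learning*. Their on average bound (their Theorem 2) states that the metric $\mathbf M^*$ learned from $n$ examples with the penalty $\lambda\|\mathbf M-\mathbf M_S\|^2$ satisfies

$$\mathbb E\,L(\mathbf M^*)\le L(\mathbf M_S)+\frac{8k^2}{\lambda n},\tag{1}$$

where $L$ is the true risk.

This bound concerns one source and one $\lambda$, both independent of the sample. So do the sharpest high probability bounds obtained since for strongly convex learning. Yet the method of Perrot & Habrard replaces the source by $\beta\mathbf M_S$, and computes both $\beta$ and $\lambda$ from the training set.

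In this paper we determine the price of such tuning, up to a universal constant, over the class of convex lipschitz losses. Our main result bounds the regularized excess risk, at once for all $\lambda>0$ and all sources $\mathbf M_0$ in a $q$-dimensional family, by a constant times

$$\frac{k^2}{\lambda n}\left[q\ln\Big(e+\frac{n\lambda\|\mathbf M_0-\mathbf M_S\|}{qk}\Big)+\ln\frac n\delta\right].$$

It requires no smoothness, no bound on the loss and no range for the parameters, and it does not depend on the dimension of the data. We then show that a suitable data-dependent $\lambda$ makes the remainder in (1) exponentially small. For the hinge loss, we also remove the extra logarithms from the comparison with the source.

Section 2 sets up the notations and Section 3 reviews earlier work. Section 4 presents the upper bounds and Section 5 the lower bounds. We conclude in Section 6. The longer proofs are in the supplementary material.

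## 2. Notations and Definitions

Let $T=(\mathbf z_1,\dots,\mathbf z_n)$, $n\ge2$, be drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, with $\mathcal X\subseteq\mathbb R^d$. Matrices are symmetric, $\|\cdot\|$ is the Frobenius norm and $[a]_+=\max(a,0)$. The letter $C$ denotes universal constants.

**Definition 1** (Losses). *We consider measurable losses $l(\mathbf M,\mathbf z,\mathbf z')\ge0$ that are convex and $k$-lipschitz in $\mathbf M$. The true risk, assumed finite, and the empirical risk are*
$$L(\mathbf M)=\mathbb E_{\mathbf z,\mathbf z'\sim\mathcal D}\,l(\mathbf M,\mathbf z,\mathbf z'),\qquad L_T(\mathbf M)=\frac1{n^2}\sum_{i,j}l(\mathbf M,\mathbf z_i,\mathbf z_j).$$

**Definition 2** (Source family). *Fix $\mathbf M_S\succeq0$ and a linear space $V$ of matrices of dimension $q\ge0$. The source family is $\mathcal S=\{\mathbf M_0\in\mathbf M_S+V:\mathbf M_0\succeq0\}$.*

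The case $q=0$ is that of a single source, and terms $q\ln(e+x/q)$ are then read as $0$. The case $q=1$ covers all weighted sources $\beta\mathbf M_S$, and larger $q$ covers combinations of several sources. For $\lambda>0$ and $\mathbf M_0\in\mathcal S$ we learn

$$\mathbf M^*_{\lambda,\mathbf M_0}=\arg\min_{\mathbf M\succeq0}\ L_T(\mathbf M)+\lambda\|\mathbf M-\mathbf M_0\|^2.\tag{2}$$

**Definition 3** (Regularized excess risk). *With $\mathbf M^*=\mathbf M^*_{\lambda,\mathbf M_0}$,*
$$\mathcal E(\lambda,\mathbf M_0)=L(\mathbf M^*)+\lambda\|\mathbf M^*-\mathbf M_0\|^2-\min_{\mathbf M\succeq0}\big\{L(\mathbf M)+\lambda\|\mathbf M-\mathbf M_0\|^2\big\}.$$

A bound on $\mathcal E$ compares $\mathbf M^*$ with every metric. In particular $L(\mathbf M^*)\le L(\mathbf M_0)+\mathcal E(\lambda,\mathbf M_0)$, which is the comparison made in (1).

## 3. Related Work

### 3.1. Metric Learning

Regularization toward a given matrix appears in ITML (Davis et al., 2007) and in multi-task metric learning (Parameswaran & Weinberger, 2010). The closest work to ours is that of Perrot & Habrard (2015). Besides (1), they prove high probability bounds of order $1/\sqrt n$, again for a source and a $\lambda$ independent of $T$. Their objective is displayed with an unsquared norm, while their proofs use the squared norm of (2). We treat both.

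### 3.2. Theoretical Frameworks

Uniform stability (Bousquet & Elisseeff, 2002) was applied to metric learning by Jin et al. (2009) and sharpened for pairwise losses by Lei et al. (2020). For general convex lipschitz losses it cannot be replaced by uniform convergence, which fails in high dimension (Shalev-Shwartz et al., 2009; Feldman, 2016).

For losses of one example and a fixed $\lambda$, Klochkov & Zhivotovskiy (2021) obtained an excess risk of order $k^2\ln n\ln(1/\delta)/(\lambda n)$, and Nguyen-Cung & Nguyen (2026) removed the factor $\ln n$. For linear prediction this rate goes back to Sridharan et al. (2008). Such results can be combined with a union bound over a grid. One must then restrict the range of $\lambda$, or pay an iterated logarithm of $\lambda$, which is unbounded. Our bound does neither. We also show that the logarithm-free rate does not survive the tuning of $\lambda$.

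### 3.3. Biased Regularization and Parameter Tuning

Kuzborskij & Orabona (2017) prove fast rates for transfer from a combination of sources under smooth losses. Parameter-free online algorithms (McMahan & Orabona, 2014) lose little against their starting point while competing with all other points, and Carmon & Hinder (2024) give lower bounds for this kind of adaptivity. Lawrence et al. (2025) use an unsquared penalty to estimate the distance to the optimum before running a second algorithm. The trade-off in Section 4.2 is of the same type as in these works. Here it follows from a guarantee on the entire path of (2).

## 4. Contribution

Our analysis has three parts. We first bound $\mathcal E$ for all parameters simultaneously. We then deduce an on average bound with an exponentially small remainder. Finally we specialize to the hinge loss.

### 4.1. Uniform analysis

**Theorem 1** (Uniform oracle inequality). *Let $\delta\in(0,1)$.*

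*(i) With probability at least $1-\delta$, for all $\lambda>0$,*
$$\mathcal E(\lambda,\mathbf M_S)\le\frac{\varepsilon^2}{4\lambda},\qquad\text{where }\ \varepsilon=25k\sqrt{\frac{\ln(en^3/\delta)}n}.$$

*(ii) With probability at least $1-\delta$, for all $\lambda>0$ and all $\mathbf M_0\in\mathcal S$,*
$$\mathcal E(\lambda,\mathbf M_0)\le\frac{Ck^2}{\lambda n}\min\left\{n,\ q\ln\Big(e+\frac{n\lambda\|\mathbf M_0-\mathbf M_S\|}{qk}\Big)+\ln\frac n\delta\right\}.$$

*Proof.* See Section B of the supplementary material. □

The theorem applies to any rule that selects $\lambda$ and $\mathbf M_0$ from the data. To compare it with (1), note that (1) reads $\sup_\lambda\mathbb E\,\lambda\big(L(\mathbf M^*_{\lambda,\mathbf M_S})-L(\mathbf M_S)\big)\le8k^2/n$. Integrating part (i) moves the supremum inside the expectation:

$$\mathbb E\,\sup_{\lambda>0}\ \lambda\big(L(\mathbf M^*_{\lambda,\mathbf M_S})-L(\mathbf M_S)\big)\le\frac{Ck^2\ln n}n .$$

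The proof rescales the problems (2) so that they become monotone in $\lambda$. Along each rescaled path, polynomially many points then approximate all the solutions. These points depend on the sample, so a union bound does not apply to them. We instead add $2m$ fresh examples and use the points of the enlarged sample, which are symmetric in the old and the new examples.

### 4.2. On average analysis

For $\kappa>0$, let

$$\mathbf M^\circ\in\arg\min_{\mathbf M\succeq0}\ L_T(\mathbf M)+\kappa\|\mathbf M-\mathbf M_S\|.\tag{3}$$

This objective is not strongly convex. It amounts to solving (2) with a data-dependent $\lambda$ that has no a priori range.

**Theorem 2** (On average bound).

*(i) On the event of Theorem 1(i), for all $\kappa\ge\varepsilon$, all solutions of (3) and all $\mathbf M\succeq0$,*
$$L(\mathbf M^\circ)+(\kappa-\varepsilon)\|\mathbf M^\circ-\mathbf M_S\|\le L(\mathbf M)+(\kappa+\varepsilon)\|\mathbf M-\mathbf M_S\|.$$
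*In particular $L(\mathbf M^\circ)\le L(\mathbf M_S)$.*

*(ii) For every $\kappa\ge2k/n$ and every measurable choice of $\mathbf M^\circ$,*
$$\mathbb E\,L(\mathbf M^\circ)\le\inf_{\mathbf M\succeq0}\big\{L(\mathbf M)+2\kappa\|\mathbf M-\mathbf M_S\|\big\}+6n^4e^{-n\kappa^2/(625k^2)}L(\mathbf M_S).$$

*Proof.* (i) Write $\mathbf M_\lambda=\mathbf M^*_{\lambda,\mathbf M_S}$, $r=\|\mathbf M_\lambda-\mathbf M_S\|$ and $\rho=\|\mathbf M-\mathbf M_S\|$. For $\alpha\in(0,1]$, use $(1-\alpha)\mathbf M_\lambda+\alpha\mathbf M$ as a comparator in Definition 3. Convexity and $\mathcal E\le\varepsilon^2/(4\lambda)$ give
$$\alpha\big(L(\mathbf M_\lambda)-L(\mathbf M)\big)\le2\lambda r\alpha(\rho-r)+\lambda\alpha^2(\rho-r)^2+\frac{\varepsilon^2}{4\lambda}.$$
If $2\lambda(\rho+r)\ge\varepsilon$, we may take $\alpha=\varepsilon/(2\lambda(\rho+r))$ and obtain
$$L(\mathbf M_\lambda)-L(\mathbf M)\le2\lambda r(\rho-r)+\varepsilon(\rho+r).\tag{4}$$

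Suppose that $r^\circ=\|\mathbf M^\circ-\mathbf M_S\|>0$. We have $\kappa x\le\kappa x^2/(2r^\circ)+\kappa r^\circ/2$ for all $x$, with equality at $x=r^\circ$. Hence $\mathbf M^\circ=\mathbf M_\lambda$ for $\lambda=\kappa/(2r^\circ)$, and (4) is the claim.

Suppose now that $\mathbf M^\circ=\mathbf M_S$. We may assume $\rho>0$. For every $\lambda$, strong convexity gives $2\lambda r^2\le L_T(\mathbf M_S)-L_T(\mathbf M_\lambda)\le\kappa r$. So $2\lambda r\le\kappa$, and letting $\lambda\to\infty$ in (4) proves the claim.

(ii) Let $X(T)=\sup_\lambda2\lambda\,\mathcal E(\lambda,\mathbf M_S)/k^2$ and let $B$ be the event $X(T)>\kappa^2/(2k^2)$. Outside $B$, the argument above applies with $\varepsilon=\kappa$, so $L(\mathbf M^\circ)$ is at most the stated infimum, which is nonnegative.

On $B$ we use $L(\mathbf M^\circ)\le L(\mathbf M_S)+kr^\circ$. Put $U=n^{-2}\sum_{i\ne j}l(\mathbf M_S,\mathbf z_i,\mathbf z_j)$. Then $\kappa r^\circ\le L_T(\mathbf M_S)-L_T(\mathbf M^\circ)\le U+kr^\circ/n$, whence $kr^\circ\le nU$.

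Replace $\mathbf z_1,\mathbf z_2$ by independent copies to form $T'$. By Lemma 1(d) of the supplementary material, $B$ implies the event $X(T')>\kappa^2/(2k^2)-16/n$. This event is independent of $(\mathbf z_1,\mathbf z_2)$. By Theorem 1(i), its probability is at most $\pi=3n^3e^{-n\kappa^2/(625k^2)}$. By symmetry $\mathbb E[U\mathbf 1_B]\le\pi L(\mathbf M_S)$. Therefore $\mathbb E[L(\mathbf M^\circ)\mathbf 1_B]\le(1+n)\pi L(\mathbf M_S)$. □

Taking $\mathbf M=\mathbf M_S$ in (ii) gives the analogue of (1) with a remainder that is exponentially small in $n$ for fixed $\kappa$. Alternatively, the choice $\kappa=25k\sqrt{\ln(6n^4/\delta)/n}$ makes the remainder $\delta L(\mathbf M_S)$. Proposition 1 shows that this order of $\kappa$ is optimal for $e^{-n}\le\delta\le\min\{1/n,e^{-12}\}$.

### 4.3. Refinement with the hinge loss

Perrot & Habrard use the loss $l(\mathbf M,\mathbf z,\mathbf z')=\big[yy'\big((\mathbf x-\mathbf x')^T\mathbf M(\mathbf x-\mathbf x')-\gamma_{yy'}\big)\big]_+$. Here $yy'$ is $1$ for equal labels and $-1$ otherwise, and $k=\sup\|\mathbf x-\mathbf x'\|^2$. They also fit the two margins $\gamma_{\pm1}$ to the data.

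**Theorem 3** (Hinge loss). *Let $\varepsilon'=Ck\sqrt{(q+\ln(2/\delta))/n}$. With probability at least $1-\delta$, for all margins, all $\lambda>0$, all $\mathbf M_0\in\mathcal S$ and all $\mathbf M\succeq0$,*
$$L(\mathbf M^*_{\lambda,\mathbf M_0})\le L(\mathbf M)+\lambda\|\mathbf M-\mathbf M_0\|^2+\varepsilon'\|\mathbf M-\mathbf M_0\|+\frac{\varepsilon'^2}{4\lambda}.$$

*Proof.* See Section C of the supplementary material. □

With $q=1$ we obtain $L(\mathbf M^*)\le L(\beta\mathbf M_S)+Ck^2\ln(2/\delta)/(\lambda n)$, however $\beta$, $\lambda$ and the margins were chosen.

## 5. Lower Bounds

For general losses, every term of Theorem 1 is needed. By rescaling, it suffices to consider $k$ and $\lambda$ of order one.

**Theorem 4** (Tightness). *There are universal constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $q\ge0$, $R\ge1$ and $\delta\in(0,1/2]$. There exist a $2$-lipschitz loss in dimension $d=q+2$, a distribution, and a source family of dimension $q$ with $\mathbf M_S=\mathbf 0$, such that with probability at least $\delta$,*
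$$\mathcal E(\lambda,\mathbf M_0)\ge\frac cn\min\Big\{n,\ q\ln\Big(e+\frac{nR}q\Big)+\ln\frac n\delta\Big\}$$
*for some $\lambda\in[1/2,3/2]$ and some $\mathbf M_0\in\mathcal S$ with $\|\mathbf M_0\|\le2R$.*

The next result applies to every learning algorithm.

**Proposition 1** (Optimal trade-off). *Consider the hinge loss with $\mathcal X=\{0,1\}$, two labels, $\gamma_1=1$, $\gamma_{-1}=2$ and $\mathbf M_S=1$, so that $k=1$. Let $\delta\le\min\{1/n,e^{-12}\}$. If an algorithm satisfies $\mathbb E\,L(\widehat{\mathbf M})\le(1+\delta)L(\mathbf M_S)$ for all distributions, then for some distribution*
$$\mathbb E\,L(\widehat{\mathbf M})-L(2)\ge\frac14\min\Big\{\frac12,\sqrt{\frac{\ln(1/\delta)}{12n}}\Big\}.$$

Both proofs are in Section D of the supplementary material.

## 6. Conclusion

The fast rate of metric hypothesis transfer holds with high probability when the regularization weight and the source are fitted to the training set, and Theorems 1 and 4 give the price of doing so up to constants. Our lower bound concerns the oracle inequality. We do not know whether the term $\ln n$ is needed for the weaker comparison with the source alone. Theorem 3 shows that it is not needed for the hinge loss. Regularizers that are not homogeneous, such as the LogDet divergence, are another open direction.

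---

# Supplementary Material

## A. Overview

Section B proves Theorem 1, Section C proves Theorem 3, and Section D proves the lower bounds.

We write $\zeta=(\mathbf z,\mathbf z')$, $P=\mathcal D\otimes\mathcal D$, $\mu_T=n^{-2}\sum_{i,j}\delta_{(\mathbf z_i,\mathbf z_j)}$ and $\mu f=\int f\,d\mu$. The total mass of $|\mu-\nu|$ is denoted $\|\mu-\nu\|_1$.

We use the representation of Hoeffding (1963). An average over the ordered pairs of distinct indices among $N$ i.i.d. examples is an average, over permutations, of means of $\lfloor N/2\rfloor$ independent pairs. By Jensen's inequality, the expectation of a convex function of the first is at most that for one such mean.

## B. Uniform analysis

Dividing $l$ and $\lambda$ by $k$, we assume $k=1$. For $t>0$ define
$$K_t=\{u:\mathbf M_S+tu\succeq0\},\qquad f_t(u,\zeta)=\frac{l(\mathbf M_S+tu,\zeta)-l(\mathbf M_S,\zeta)}t.$$
The function $f_t$ is convex and $1$-lipschitz in $u$ and vanishes at $u=0$. By convexity, **$f_t(u,\zeta)$ is nondecreasing in $t$, and the closed convex sets $K_t$ shrink as $t$ grows.**

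For $p\in K_t$ and a probability measure $\mu$ on pairs, let
$$\Phi_t^\mu(u)=\mu f_t(u)+\tfrac12\|u-p\|^2.$$
Let $u_t^\mu$ be its minimizer on $K_t$ and $\phi^\mu(t)$ its minimum. We abbreviate $u_t^T=u_t^{\mu_T}$ and set
$$X(t,p)=\Phi^P_t(u^T_t)-\phi^P(t)\ge0.$$
With $\lambda=1/(2t)$ and $\mathbf M_0=\mathbf M_S+tp$, the solution of (2) is $\mathbf M_S+tu_t^T$ and $\mathcal E(\lambda,\mathbf M_0)=tX(t,p)$.

**Lemma 1.** *Let $s\le t$ and $p,p'\in K_t$.*

*(a) $\|u_t^\mu-p\|\le1$ and $\mu f_t(p)-\frac12\le\phi^\mu(t)\le\mu f_t(p)$.*

*(b) $\phi^\mu$ is continuous and $\frac12\|u_t^\mu-u_s^\mu\|^2\le\phi^\mu(t)-\phi^\mu(s)$.*

*(c) $\|u_t^\mu-u_t^\nu\|\le\|\mu-\nu\|_1$.*

*(d) $X(t,p)\le2$ and $|X(t,p)-X(t,p')|\le6\|p-p'\|$. Replacing two examples of $T$ changes $X(t,p)$ by at most $16/n$.*

*Proof.* Strong convexity gives
$$\Phi_t^\mu(u)\ge\phi^\mu(t)+\tfrac12\|u-u_t^\mu\|^2\qquad(u\in K_t).\tag{5}$$

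(a) With $u=p$, (5) yields $\|u_t^\mu-p\|^2\le\mu f_t(p)-\mu f_t(u_t^\mu)\le\|u_t^\mu-p\|$. The bounds on $\phi^\mu$ follow from $p\in K_t$ and from $x^2/2-x\ge-1/2$.

(b) We have $u_t^\mu\in K_s$ and $\Phi_s^\mu(u_t^\mu)\le\phi^\mu(t)$, so (5) at $s$ gives the inequality. Moreover $t\phi^\mu(t)$ is the minimum over $w\in K_1$ of $\mu f_1(w)+\|w-tp\|^2/(2t)$, which is jointly convex in $(w,t)$. This minimum is finite and convex on $(0,\infty)$, hence continuous.

(c) Adding (5) for $\mu$ and for $\nu$ gives
$$\|u_t^\mu-u_t^\nu\|^2\le(\mu-\nu)\big(f_t(u_t^\nu)-f_t(u_t^\mu)\big)\le\|\mu-\nu\|_1\|u_t^\mu-u_t^\nu\|.$$

(d) The first claim follows from (a). The map $p\mapsto u_t^\mu$ is a proximal map, hence $1$-lipschitz. By (a), $p\mapsto Pf_t(u_t^\mu)+\frac12\|u_t^\mu-p\|^2$ is then $3$-lipschitz on $K_t$. Applying this to $\mu_T$ and to $P$ gives the second claim. Replacing two examples moves $\mu_T$ by at most $8/n$, and $\Phi_t^P$ is $2$-lipschitz on the unit ball around $p$. So (c) gives the last claim. □

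The next lemma is the core of the proof. It writes the $m$-th power of a risk as an expectation over fresh examples, a device used for violation probabilities and compression schemes by Campi & Garatti (2008) and Zhivotovskiy (2017).

**Lemma 2.** *Fix $p$ belonging to some $K_t$. Let $A=\lceil4\|p\|+1\rceil$ and $X_p=\sup\{X(t,p):t>0,\ p\in K_t\}$. For every integer $m\ge1$,*
$$\mathbb E\,X_p^m\le A^2n^3\Big(\frac{114\,m}n\Big)^m.$$

*Proof.* Since $X_p\le2$, we may assume $m\le n/50$. The admissible $t$ form an interval, on which $X(t,p)$ is continuous by Lemma 1(b). By monotone convergence we may restrict $t$ to a compact subinterval.

By Lemma 1(a,b), each $\phi^\mu$ is continuous and nondecreasing, with values in an interval of length $2\|p\|+\frac12\le A/2$. Put $\eta=1/(2n)$. Cut the range of $t$ into at most $An$ deterministic intervals $[s,s']$ with $\phi^P(s')-\phi^P(s)\le\eta$. It suffices to prove, for each of them,
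$$\mathbb E\sup_{t\in[s,s']}X(t,p)^m\le An^2(114m/n)^m.\tag{6}$$
Below, $t\in[s,s']$ and $u$ ranges over $W=\{u\in K_s:\|u-p\|\le1\}$. This set contains every $u_t^\mu$.

*Step 1: a nonnegative monotone loss.* Let $v=u_s^P$ and $v'=u_{s'}^P$. Every subgradient of $Pf_s$ at $v$ is the mean of a measurable selection of subgradients of $f_s(\cdot,\zeta)$ at $v$ (Rockafellar & Wets, 1982). By optimality of $v$, there is such a selection $g$, with $\|g\|\le1$, for which $\langle Pg+v-p,u-v\rangle\ge0$ on $K_s$. Define
$$b_t(u,\zeta)=f_t(u,\zeta)-f_s(v,\zeta)-\langle g(\zeta),u-v\rangle,$$
$$Q(u)=\langle Pg+v-p,u-v\rangle+\tfrac12\|u-v\|^2.$$
Then $b_t\ge0$, because $f_t\ge f_s$, and $Q(u)\ge\frac12\|u-v\|^2$. Both are $2$-lipschitz on $W$. For every $\mu$,
$$\Phi_t^\mu(u)-\Phi_s^\mu(v)=\mu b_t(u)+Q(u)+\langle\mu g-Pg,u-v\rangle.\tag{7}$$

Let $a(\zeta)=b_{s'}(v',\zeta)$. By (7), $Pa+Q(v')\le\eta$. Set
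$$c_t(u,\zeta)=\big[b_t(u,\zeta)-[a(\zeta)-4]_+\big]_++Q(u).$$
This function is nonnegative, nondecreasing in $t$, and $4$-lipschitz on $W$. By (7) and $\phi^P(t)\ge\phi^P(s)$,
$$X(t,p)\le Pc_t(u_t^T)+\eta.\tag{8}$$
We also have $b_t(v')\le a$ and $b_t(u)-b_t(v')\ge-4$. Considering the cases $a\le4$ and $a>4$ separately, we get, pointwise in $\zeta$,
$$c_t(u)\le b_t(u)-b_t(v')+\min(a,4)+Q(u).\tag{9}$$

*Step 2: this loss is small on an enlarged sample.* Add $2m$ independent examples to $T$ and put $N=n+2m$. Let $\nu$ be the empirical measure of the $N(N-1)$ ordered pairs with distinct indices, and let $\xi=\nu g-Pg$.

Take $u=u_t^\nu$. Since $v'\in K_t$, we have $\Phi_t^\nu(u)\le\Phi_t^\nu(v')$. With (7) and (9) this gives
$$\nu c_t(u)\le\nu\min(a,4)+Q(v')+\|\xi\|\big(\|v'-v\|+\|u-v\|\big).$$
Now $\|\xi\|\|w-v\|\le\|\xi\|^2+Q(w)/2$ for $w\in W$, and $Q(u)\le\nu c_t(u)$. Hence, for all $t\in[s,s']$,
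$$\nu c_t(u_t^\nu)\le Y:=2\nu\min(a,4)+3\eta+4\|\xi\|^2.\tag{10}$$

To bound the moments of the two random terms, Hoeffding's representation lets us replace $\nu$ by a mean over $h=\lfloor N/2\rfloor\ge n/2$ independent pairs.

- A sum of $h$ independent variables in $[0,4]$ with means at most $\eta$ has $m$-th moment at most $\prod_{i=0}^{m-1}(h\eta+4i)$. To see this, expand the power and bound each repeated factor by $4$. Hence $\|\nu\min(a,4)\|_{L^m}\le\eta+8m/n$.
- For independent pairs, $\mathbb E\|\xi\|\le h^{-1/2}$, and McDiarmid's inequality gives $\Pr\big(\|\xi\|>(1+x)/\sqrt h\big)\le e^{-x^2/2}$. So $\|\xi\|^2$ is stochastically dominated by $(2+4Z)/h$, with $Z$ standard exponential. Hence $\big\|\,\|\xi\|^2\big\|_{L^m}\le12m/n$.

It follows that $\|Y\|_{L^m}\le67m/n$.

*Step 3: a finite set of points on the path.* For $j=1,\dots,An^2$, let
$$\tau_j=\max\big\{t\in[s,s']:\phi^\nu(t)\le\phi^\nu(s)+j/(2n^2)\big\},\qquad H_j(\zeta)=c_{\tau_j}(u^\nu_{\tau_j},\zeta)+\frac{37m}n.$$
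The last $\tau_j$ equals $s'$. The functions $H_j$ depend on the data only through $\nu$, so they are unchanged by permutations of the $N$ examples. By (10), $\nu H_j\le Y+37m/n$.

Given $t$, take the smallest $j$ with $t\le\tau_j$. Lemma 1(b) gives $\|u_t^\nu-u_{\tau_j}^\nu\|\le1/n$. The pairs involving a new example have $\nu$-mass at most $4m/n$, and the remaining part of $\nu$ is dominated by $\mu_T$. So $\|\mu_T-\nu\|_1\le8m/n$, and Lemma 1(c) gives $\|u_t^T-u_{\tau_j}^\nu\|\le9m/n$. Since $c_t\le c_{\tau_j}$ and $c_{\tau_j}$ is $4$-lipschitz,
$$0\le c_t(u_t^T,\zeta)+\eta\le H_j(\zeta)\quad\text{for all }\zeta.\tag{11}$$

*Step 4: symmetrization.* Group the new examples into $m$ disjoint pairs $\zeta_1,\dots,\zeta_m$. These are i.i.d. with law $P$ and independent of $T$. By (8) and (11),
$$X(t,p)^m\le\mathbb E\Big[\prod_{i=1}^m\big(c_t(u_t^T,\zeta_i)+\eta\big)\,\Big|\,T\Big]\le\sum_{j=1}^{An^2}\mathbb E\Big[\prod_{i=1}^mH_j(\zeta_i)\,\Big|\,T\Big].$$
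The right side does not depend on $t$.

By exchangeability, $\mathbb E\prod_iH_j(\zeta_i)$ is unchanged if the product is averaged over all sequences of $m$ disjoint ordered pairs of the $N$ examples. There are $N!/n!\ge n^{2m}$ such sequences. Since $H_j\ge0$, the sum of the products over them is at most $(N^2\nu H_j)^m$. Therefore
$$\mathbb E\prod_iH_j(\zeta_i)\le\Big(\frac Nn\Big)^{2m}\mathbb E\Big(Y+\frac{37m}n\Big)^m\le\Big(1.04^2\cdot\frac{104m}n\Big)^m\le\Big(\frac{114m}n\Big)^m.$$
This proves (6). □

*Proof of Theorem 1.* Markov's inequality with $m=\lceil\ln(A^2n^3/\delta)\rceil$ shows that, for each fixed $p$, with probability at least $1-\delta$,
$$X_p\le\frac{310}n\ln\frac{eA^2n^3}\delta.\tag{12}$$
Part (i) is the case $p=0$, where $A=1$ and every $t>0$ is admissible.

For (ii), the bound $X\le2$ gives the first term of the minimum and settles the case $q>n$. The case $q=0$ follows from (i). Let $1\le q\le n$.

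For each integer $j\ge1$, cover the ball of radius $e^jq/n$ of $V$ by at most $(3e^j)^q$ compact subsets of diameter at most $2q/n$. Discard those that meet no $K_t$. The sets $K_t$ are closed and nested. By compactness, each remaining piece contains a point $p'$ that lies in every $K_t$ which the piece meets. This point has $\|p'\|\le e^j$, so its constant $A$ is at most $5e^j$.

Apply (12) to each $p'$ with failure probability $\delta2^{-j}(3e^j)^{-q}$. With probability at least $1-\delta$, for all $j$ and all points $p'$ of level $j$,
$$X_{p'}\le C\big(qj+\ln(n/\delta)\big)/n.$$

Given $\lambda$ and $\mathbf M_0$, let $t=1/(2\lambda)$, $p=(\mathbf M_0-\mathbf M_S)/t\in K_t\cap V$ and $j=\lceil\ln(e+n\|p\|/q)\rceil$. Some piece of level $j$ contains $p$, and its point $p'$ lies in $K_t$. Lemma 1(d) gives $X(t,p)\le X_{p'}+12q/n$. Finally, for general $k$ we have $\mathcal E=k^2X/(2\lambda)$ and $\|p\|=2\lambda\|\mathbf M_0-\mathbf M_S\|/k$. □

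## C. Specific loss

*Proof of Theorem 3.* We first show that, with probability at least $1-\delta$, for all margins, all $\mathbf M_0\in\mathcal S$ and all $\mathbf M$,
$$\big|(L-L_T)(\mathbf M)-(L-L_T)(\mathbf M_0)\big|\le\varepsilon'\|\mathbf M-\mathbf M_0\|.\tag{13}$$

Write $\mathbf M=\mathbf M_0+\rho u$ with $\rho>0$ and $\|u\|=1$, and let $\Delta=(\mathbf x-\mathbf x')(\mathbf x-\mathbf x')^T$. Then
$$\frac{l(\mathbf M,\zeta)-l(\mathbf M_0,\zeta)}\rho=[a+b]_+-[b]_+,\qquad a=yy'\langle u,\Delta\rangle,\quad b=\frac{yy'(\langle\mathbf M_0,\Delta\rangle-\gamma_{yy'})}\rho.$$
Since $|a|\le k$, this quotient is unchanged when $b$ is replaced by its clipping to $[-k,k]$, namely $\tilde b=-k+\int_{-k}^k\mathbf 1\{b>x\}\,dx$.

Consider Rademacher complexities on $h=\lfloor n/2\rfloor$ independent pairs. That of the functions $a$ is at most $k/\sqrt h$. The functions $b-x$ lie in a vector space of dimension at most $q+4$, so the sets $\{b>x\}$ have VC dimension at most $q+4$ (Dudley, 1978). A class of VC dimension $D$ has Rademacher complexity at most $C\sqrt{D/h}$ (Vershynin, 2018, Section 8.3). Hence the functions $\tilde b$ have complexity at most $Ck\sqrt{(q+4)/h}$. By the contraction inequality, so do the quotients, with another $C$.

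Symmetrization and Hoeffding's representation now bound the expected uniform deviation of the quotients, over pairs with distinct indices, by $Ck\sqrt{(q+4)/n}$. The quotients are bounded by $k$ and vanish when $\mathbf z=\mathbf z'$, so passing to $\mu_T$ costs at most $k/n$. One example changes the uniform deviation by at most $4k/n$, and McDiarmid's inequality gives (13).

Let $r=\|\mathbf M^*-\mathbf M_0\|$ and $\rho=\|\mathbf M-\mathbf M_0\|$. By (13) and the optimality of $\mathbf M^*$,
$$L(\mathbf M^*)-L(\mathbf M)\le\lambda\rho^2-\lambda r^2+\varepsilon'(\rho+r)\le\lambda\rho^2+\varepsilon'\rho+\frac{\varepsilon'^2}{4\lambda}.\qquad\square$$

## D. Lower bounds

*Proof of Theorem 4.* As in Feldman (2016), the loss is a maximum of randomly perturbed affine functions. Let $G$ be the largest of $\ln(1/\delta)$, $\ln n$ and $q\ln(e+nR/q)$, and define $\theta>0$ by $\theta^2=\min\{1,G/n\}/768$. For $n\ge n_0$ we have $n\theta^2\ge6$.

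Write the diagonal of $\mathbf M$ as $(r,v)\in\mathbb R^{q+1}\times\mathbb R$. Let $V$ consist of the diagonal matrices supported on the first $q$ entries.

*The construction.* For $j=1,\dots,J$ we will choose $1$-lipschitz affine functions $\psi_j$, nonnegative vectors $r_j$, sources $\mathbf M_j=\mathrm{diag}(p_j,0)\in\mathcal S$ and weights $\lambda_j\in[1/2,3/2]$ such that

- $r_j$ minimizes $\psi_j(r)+\lambda_j\|r-p_j\|^2$;
- $\psi_j(r_j)\ge\psi_i(r_j)+2\theta$ for all $i\ne j$.

Let the label of $\mathbf z$ be a uniform vector $\sigma\in\{\pm1\}^J$, and take
$$l(\mathbf M,\mathbf z,\mathbf z')=\Big[B+\max_j\big(\psi_j(r)+\sigma_jv\big)\Big]_+,$$
where the constant $B$ satisfies $B+\psi_j(r_j)\ge1$ for all $j$. This loss is convex, nonnegative and $2$-lipschitz.

Let $\bar\sigma_j$ be the sample mean of $\sigma_j$, and let $a_j=B+\psi_j(r_j)+\lambda_j\|r_j-p_j\|^2$. For every $\mathbf M\succeq0$,
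$$L_T(\mathbf M)+\lambda_j\|\mathbf M-\mathbf M_j\|^2\ge a_j+\bar\sigma_jv+\lambda_jv^2,$$
with equality at $\mathrm{diag}(r_j,v)$ for $0\le v\le\theta$. The same holds for $L$, with $0$ in place of $\bar\sigma_j$.

Suppose that $\bar\sigma_j\le-\theta$. The right side is then strictly decreasing on $[0,\theta/(2\lambda_j)]\subseteq[0,\theta]$. So the empirical minimizer has $v\ge\theta/(2\lambda_j)$, and
$$\mathcal E(\lambda_j,\mathbf M_j)\ge\lambda_jv^2\ge\theta^2/6,$$
which is the required order.

For $\theta\le1/2$ and $n\theta^2\ge6$, the reverse Chernoff bound of Klein & Young (2015) gives $\Pr(\bar\sigma_j\le-\theta)\ge e^{-9n\theta^2/2}\ge e^{-5n\theta^2}$. These events are independent. If $\ln J\ge5n\theta^2$, one of them occurs with probability at least $1-1/e\ge\delta$. It remains to choose the parameters.

*Case $G=\ln(1/\delta)$.* Take $J=1$, $\psi_1=0$, $r_1=p_1=0$ and $\lambda_1=1/2$. The single event has probability at least $e^{-5n\theta^2}\ge\delta$.

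*Case $G=\ln n$.* Use only the first coordinate of $r$. Let $J=\lceil n^{1/10}\rceil$, $r_j=\frac14+\frac j{4J}$, $p_j=0$ and $\lambda_j=(1-r_j)/(2r_j)$. Let $\psi_j$ be the tangent to $(1-r)^2/2$ at $r_j$. The first condition holds by differentiation. For $i\ne j$ and $n\ge n_0$,
$$\psi_j(r_j)-\psi_i(r_j)=\tfrac12(r_i-r_j)^2\ge\frac1{32J^2}\ge2\theta.$$
Also $\ln J\ge G/10\ge5n\theta^2$.

*Case $G=q\ln(e+x)$, with $x=nR/q$.* Use the first $q$ coordinates. Let $\{r_j\}$ be a maximal $2\sqrt{R\theta}$-separated subset of the nonnegative part of the ball of radius $R$. Let $\psi_j$ be the tangent to $\|r\|^2/(2R)$ at $r_j$, and take $p_j=(1+1/R)r_j$ and $\lambda_j=1/2$. Both conditions hold, and $\|p_j\|\le2R$. Comparing volumes gives $J\ge\big(R^2/(256\theta^2)\big)^{q/4}$. Moreover
$$\frac{R^2}{256\theta^2}\ge3\max\Big\{1,\frac x{\ln(e+x)}\Big\}\ge\sqrt{e+x}.$$
The last step is clear for $x\le6$, and follows from $\ln y\le\sqrt y$ otherwise. Hence $\ln J\ge G/8\ge5n\theta^2$. □

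*Proof of Proposition 1.* We use a two-point argument in the spirit of Carmon & Hinder (2024). Let $\theta$ be the minimum in the statement. Under $\mathcal D_\pm$, the point $\mathbf x$ is uniform on $\{0,1\}$. It has the first label with probability $1$ if $\mathbf x=0$, and with probability $(1\pm\theta)/2$ if $\mathbf x=1$.

Clipping $\widehat{\mathbf M}$ to $[1,2]$ does not increase the risk. Write the clipped value as $1+s$. For $s\in[0,1]$ we have $L(1+s)-L(1)=\pm\theta s/2$. Since $L(1)\le2$ and $1/\theta\le\max\{2,\sqrt n\}\le\delta^{-1/2}$, the assumption gives $\mathbb E_+s\le4\delta/\theta\le4\delta^{1/2}$.

The likelihood ratio $d\mathcal D_-/d\mathcal D_+$ has second moment $1+2\theta^2/(1-\theta^2)\le e^{3\theta^2}$ under $\mathcal D_+$. By the Cauchy–Schwarz inequality,
$$(\mathbb E_-s)^2\le e^{3n\theta^2}\,\mathbb E_+s\le4\delta^{1/4}\le\tfrac14.$$
Under $\mathcal D_-$ we conclude that $\mathbb E\,L(\widehat{\mathbf M})-L(2)\ge\theta(1-\mathbb E_-s)/2\ge\theta/4$. □
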